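# Tracking the Best Score Function: Mixability of the Hyvärinen Loss and the Exact Price of a Change Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential score estimation on arbitrary data sequences, where the Hyvärinen loss of a forecaster is compared with that of the best compound expert with $m$ switches. Forecasters that predict inside the model can have regret of order $\sqrt T$ even for one-parameter exponential families. We show that an explicit covariance correction makes the loss mixable. The resulting fixed share algorithm computes no normalizing constant of the model, has regret $\mathcal O((m+1)d\log T)$ for $d$-dimensional polynomial families on bounded data, and attains the minimax rate for Hölder classes. For every smooth exponential family on the torus, we also find the minimax tracking regret with its exact leading constant. A change point costs $\kappa\log T$, where $1/\kappa$ is the critical multiplier of the score-based CUSUM procedure.

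## 1. Introduction

Let $x_1,\dots,x_T$ be an arbitrary sequence in $\mathcal X$, where $\mathcal X$ is $\mathbb R^n$ or the torus $\mathbb T^n=\mathbb R^n/(2\pi\mathbb Z)^n$. Before $x_t$ is revealed, a forecaster announces a continuously differentiable vector field $\widehat s_t$, its guess of the gradient of the log-density. It then suffers the loss $H(x_t,\widehat s_t)$ of Hyvärinen (2005), where
$$H(x,s)=\tfrac12\|s(x)\|^2+\operatorname{div}s(x).$$
Since the data may undergo changes, we compare the forecaster with compound experts (Herbster and Warmuth, 1998). These are sequences $s_1,\dots,s_T$ from a class $\mathcal S$ with at most $m$ switches. Our object is the minimax tracking regret
$$\mathcal R^*_{T,m}(\mathcal S)=\inf_{\widehat s}\ \sup_{x_1,\dots,x_T}\Big\{\sum_{t=1}^TH(x_t,\widehat s_t)-\inf_{s_1,\dots,s_T}\sum_{t=1}^TH(x_t,s_t)\Big\}.$$

For the logarithmic loss, such questions have classical answers (Shtarkov, 1987; Merhav, 1993; Rissanen, 1996), but the resulting forecasters need normalized densities. The Hyvärinen loss does not. Its theory, however, deals almost entirely with random samples. It covers estimation (Sriperumbudur et al., 2017; Koehler et al., 2023; Yakovlev et al., 2025; Bonis et al., 2026; Smedira et al., 2026), model selection (Dawid and Musio, 2015; Shao et al., 2019; Matsuda et al., 2021) and quickest detection (Wu et al., 2023).

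To our knowledge, the only regret analysis for individual sequences is due to Markovich and Puchkin (2024), who base a change point detector on this game. They take $p_\theta\propto\exp(\theta^\top\Psi)$, $\theta\in\mathbb R^d$, and $s_\theta=\nabla\log p_\theta$. The loss is then quadratic in the parameter:
$$\ell(x,\theta)=H(x,s_\theta)=\tfrac12\theta^\top A(x)\theta-b(x)^\top\theta,\qquad A=\nabla\Psi\nabla\Psi^\top,\quad b=-\Delta\Psi.\tag{1}$$
The matrix $A(x)$ has rank at most $n$, and $b(x)$ need not lie in its range. The loss therefore has a linear part, and their worst-case static bound is of order $\sqrt T$. Their logarithmic tracking bound assumes that this part vanishes and imposes a condition on the iterates. To use it, they add a ridge term to every loss, which biases the estimated score. They also point out that the device of Vovk (2001) and Azoury and Warmuth (2001) is unavailable, since $A(x_t)$ is not known in advance.

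We show that the obstacle is real for all predictions of the form $s_\theta$, and that it disappears once the forecaster may leave the model. The idea is as follows. Averaging the experts gains half the variance of $s_\theta(x)$, while competing with exponential weights costs a multiple of the variance of $\operatorname{div}s_\theta(x)$. At a given point the gain need not cover the cost. On average over $x$ it does, by repeated integration by parts. The loss is linear in the divergence, so the forecaster can add the boundary terms of these integrations to its prediction. This turns the averaged inequality into a pointwise one.

**Contribution.**

- We prove that the Hyvärinen loss is mixable under an explicit substitution rule, exactly for polynomial and trigonometric families and up to an approximation error in general (Theorem 2.2).
- We obtain a fixed share forecaster with logarithmic regret on every interval. It needs no ridge term, no condition on the iterates and no stochastic assumption (Theorem 2.5 and Corollary 2.6).
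- We determine the minimax regret, up to constants, for tracking Hölder scores and for aggregating $M$ given scores (Theorem 3.1).
- We find the limit of $\mathcal R^*_{T,m}/\log T$ for smooth exponential families on the torus, and with it the exact price of a change point (Theorem 3.3).

**Paper structure.** Section 2 contains the mixability theorem and the algorithm. Section 3 is devoted to minimax results. All proofs are in the Appendix.

**Notation.** We write $\ell_t=\ell(x_t,\cdot)$ and $A_t=A(x_t)$. Forecasters are assumed measurable. The Fisher divergence is $\mathsf F(p,s)=\frac12\mathbb E_p\|s(X)-\nabla\log p(X)\|^2$. For a positive $C^2$ density $p$ on the torus, integration by parts gives
$$\mathbb E_p\big[H(X,s)-H(X,\nabla\log p)\big]=\mathsf F(p,s).\tag{2}$$
The operator $\mathcal D$ acts as the divergence on vector fields and as the gradient on functions. Thus $\mathcal D^0u=u$, $\mathcal Du=\operatorname{div}u$, $\mathcal D^2u=\nabla\operatorname{div}u$, and so on. We put $\|z\|_M^2=z^\top Mz$. The constant $C$ may change from line to line, and $\lesssim$, $\asymp$ hide such constants.

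## 2. Online Learning with the Hyvärinen Loss

### 2.1 Proper Forecasters

A forecaster is *proper* if $\widehat s_t=s_{\widehat\theta_t}$ for some $\widehat\theta_t\in\mathbb R^d$. The forecasters of Markovich and Puchkin (2024) are proper, and so is every online convex optimization method applied to (1).

**Proposition 2.1.** *Let $\Psi(x)=\cos x$ on $\mathbb T^1$, or $\Psi(x)=x^3/6-x/2$ with observations in $[-1,1]$. Every proper forecaster has regret at least $\sqrt{T/3}$ against the two experts $s_{-1},s_1$ on some sequence.*

Leaving the model is known to help under the logistic and logarithmic losses (Foster et al., 2018; Marsden et al., 2021), where one mixes densities. Here a different construction is needed.

### 2.2 Corrected Exponentially Weighted Average

Let $\theta\mapsto s_\theta$ be any linear map from $\mathbb R^d$ to $C^1$ vector fields, so that the loss has the form (1) with some $A\succeq0$ and $b$. Fix an integer $k\ge2$ and a scale $\sigma>0$. Fix also a linear map $\theta\mapsto\widetilde s_\theta$ to $C^k$ vector fields, which serves as a smooth proxy. In parametric examples $\widetilde s_\theta=s_\theta$. Put $r_\theta=s_\theta-\widetilde s_\theta$ and define the quadratic forms
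$$Q_x(\theta)=\|s_\theta(x)\|^2+\sigma^2|\mathcal Ds_\theta(x)|^2+\sum_{j=0}^{k-1}\sigma^{2j}\|\mathcal D^j\widetilde s_\theta(x)\|^2,$$
$$\mathcal E_x(\theta)=\|r_\theta(x)\|^2+\sigma^2|\mathcal Dr_\theta(x)|^2+\sigma^{2k}\|\mathcal D^k\widetilde s_\theta(x)\|^2.$$
The first measures the size of an expert and the second is an approximation error. Given a distribution $w$ on $\mathbb R^d$, we predict with
$$s[w]=\mathbb E_ws_\theta-\frac1{4k}\sum_{j=1}^{k-1}j(k-j)\,\sigma^{2j}\operatorname{Cov}_w\big(\mathcal D^{j-1}\widetilde s_\theta,\ \mathcal D^j\widetilde s_\theta\big).\tag{3}$$
Each covariance pairs a scalar with a vector, so $s[w]$ is a $C^1$ vector field. It depends on $w$ only through its mean and covariance matrix.

**Theorem 2.2.** *Let $x\in\mathcal X$. Let $w$ be a finite mixture of Gaussian distributions, possibly degenerate, each of which satisfies $\mathbb EQ_x(\theta)\le B^2$. If $\sigma\le1/(k^2B)$ and $\eta=\sigma^2/(128k)$, then*
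$$H(x,s[w])\le-\frac1\eta\log\mathbb E_we^{-\eta H(x,s_\theta)}+\frac14\mathbb E_w\mathcal E_x(\theta).$$
*The last term can be dropped if $\widetilde s_\theta=s_\theta$ and*
$$4k\sigma^{2k}\|\mathcal D^ks_\theta(x)\|^2\le\sum_{j=0}^{k-1}\sigma^{2j}\|\mathcal D^js_\theta(x)\|^2\quad\text{for all }\theta.\tag{4}$$

The constants depend on neither $n$ nor $d$. The term $j=1$ in (3) imitates weights that have already seen the current observation. In this respect it is related to the Vovk–Azoury–Warmuth forecaster and to the mixtures of Leung and Barron (2006). Yakovlev et al. (2025) control the divergence by Gagliardo–Nirenberg inequalities weighted with a Gaussian-smoothed data density. One can view (3) as a pointwise certificate for an inequality of this kind, in which no density appears.

### 2.3 Corrected Fixed Share Forecaster

We apply (3) to fixed share weights with a Gaussian prior, as used by Markovich and Puchkin (2024) and Zhang et al. (2025). The means are projected as in van der Hoeven et al. (2018).

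> **Algorithm 2.3 (Corrected fixed share).**
>
> **Input:** a closed convex set $\Theta\ni0$, a matrix $\Sigma\succ0$, $\alpha\in(0,1)$, $k$, $\sigma$, and $\eta=\sigma^2/(128k)$.
>
> **Initialization:** $\pi_{1,1}=1$, and $\mu_{i,i}=0$, $\Sigma_{i,i}=\Sigma$ for all $i$.
>
> **For** $t=1,\dots,T$:
> 1. Predict $\widehat s_t=s[w_t]$, where $w_t=\sum_{i\le t}\pi_{i,t}\,\mathcal N(\mu_{i,t},\Sigma_{i,t})$, and observe $x_t$.
> 2. Compute $Z_{i,t}=\mathbb E_{\mathcal N(\mu_{i,t},\Sigma_{i,t})}e^{-\eta\ell_t(\theta)}$ and $Z_t=\sum_{i\le t}\pi_{i,t}Z_{i,t}$.
> 3. Set $\pi_{i,t+1}=(1-\alpha)\pi_{i,t}Z_{i,t}/Z_t$ for $i\le t$, and $\pi_{t+1,t+1}=\alpha$.
> 4. For $i\le t$, set $\Sigma_{i,t+1}^{-1}=\Sigma_{i,t}^{-1}+\eta A_t$. Let $\mu_{i,t+1}$ be the projection of $\mu_{i,t}-\eta\Sigma_{i,t+1}\nabla\ell_t(\mu_{i,t})$ onto $\Theta$ in the norm $\|\cdot\|_{\Sigma_{i,t+1}^{-1}}$.

The numbers $Z_{i,t}$ are Gaussian integrals with a closed form. Apart from evaluating the fields, round $t$ takes $\mathcal O(d^3t)$ operations and $t$ projections. No integral over $\mathcal X$ is computed.

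**Assumption 2.4.** *For every $t$ and every $\mu\in\Theta$, the vector $\theta\sim\mathcal N(\mu,\Sigma)$ satisfies $\mathbb EQ_{x_t}(\theta)\le B^2$ and $\mathbb E\mathcal E_{x_t}(\theta)\le\varepsilon^2$. Moreover, $\sigma\le1/(k^2B)$.*

**Theorem 2.5.** *Grant Assumption 2.4. For every interval $I\subseteq\{1,\dots,T\}$ and every $\theta\in\Theta$, Algorithm 2.3 satisfies*
$$\sum_{t\in I}\big(H(x_t,\widehat s_t)-\ell_t(\theta)\big)\le\frac1\eta\Big[\log\frac1{\alpha(1-\alpha)^{|I|-1}}+\frac{\|\theta\|^2_{\Sigma^{-1}}}2+\frac12\log\det\Big(I_d+\eta\Sigma\sum_{t\in I}A_t\Big)\Big]+\frac{|I|\varepsilon^2}4.$$
*The last term can be dropped if $\widetilde s_\theta=s_\theta$ and (4) holds at every $x_t$.*

**Corollary 2.6.** *Let the components of $\Psi$ be polynomials of degree at most $k$ on $\mathbb R^n$, and let $\Theta$ be a ball centred at the origin. Suppose that $\|\mathcal D^js_\theta(x_t)\|\le B_0$ for all $t$, $\theta\in\Theta$ and $0\le j<k$, where $B_0\ge1$. For $T\ge2$, Algorithm 2.3 can be tuned so that, simultaneously for all $m$, its regret against compound experts with $m$ switches is at most*
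$$Ck^5B_0^2\,(m+1)\,d\log T,$$
*where $C$ is an absolute constant.*

Regret $\mathcal O((m+1)\log T)$ also holds when $\Psi$ is a trigonometric polynomial. In that case $\prod_\lambda(\mathcal D^2+\lambda)s_\theta=0$, where $\lambda$ runs over the squared norms of the frequencies. Taking $k$ to be twice the number of factors, we obtain (4) for all small $\sigma$. In particular, the regret is logarithmic in both examples of Proposition 2.1.

## 3. Application to Tracking of Score Functions

Throughout this section $\mathcal X=\mathbb T^n$, and no restriction is placed on the observations.

### 3.1 Nonparametric Classes and Finite Dictionaries

Let $\mathcal S^\beta$ be the set of gradient fields on $\mathbb T^n$ whose Hölder norm of order $\beta$ is at most one.

**Theorem 3.1.** *The following relations hold with constants that depend only on $n$ and $\beta$.*

*(a) If $\beta>1+n/2$ and $0\le m<T$, then*
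$$\mathcal R^*_{T,m}(\mathcal S^\beta)\asymp T\Big(\frac{m+1}T\Big)^{2\beta/(2\beta+n+2)}.$$

*(b) If $\beta>1$, $M\ge2$ and $\log M\le T^{n/(2\beta+n+2)}$, then*
$$\sup_{\mathcal S\subset\mathcal S^\beta,\ |\mathcal S|\le M}\mathcal R^*_{T,0}(\mathcal S)\asymp T\Big(\frac{\log M}T\Big)^{\beta/(\beta+1)}.$$

*The first rate is attained by Algorithm 2.3, and the second by rule (3) with exponential weights on $\mathcal S$.*

The exponent in (a) is the familiar one for estimating a score from an i.i.d. sample (see, for instance, Wibisono et al., 2024). Thus adversarial data and unknown change times together cost only a constant factor.

These bounds also have a statistical meaning. Let $X_t$ have an arbitrary positive $C^2$ conditional density $p_t$ given the past. By (2), a regret bound $\mathcal R$ gives
$$\sum_t\mathbb E\,\mathsf F(p_t,\widehat s_t)\le\sum_t\mathbb E\,\mathsf F(p_t,s_t)+\mathcal R$$
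for every compound expert. For i.i.d. data, convexity shows that the averaged forecast $\bar s$ in (b) satisfies
$$\mathbb E\,\mathsf F(p,\bar s)\le\min_{s\in\mathcal S}\mathsf F(p,s)+C\Big(\frac{\log M}T\Big)^{\beta/(\beta+1)},$$
with $C$ independent of $p$. The lower bound in Appendix B.1 applies to all estimators, so this is the optimal rate of aggregation in Fisher divergence.

### 3.2 The Exact Price of a Change Point

We return to the exponential family in (1).

**Assumption 3.2.** *The map $\Psi=(\psi_1,\dots,\psi_d)$ belongs to $C^3(\mathbb T^n)$, the functions $1,\psi_1,\dots,\psi_d$ are linearly independent, and $\Theta\subset\mathbb R^d$ is compact and convex with non-empty interior.*

Write $\mathbb E_\theta$ for the expectation under $p_\theta$, let $g(x,\theta)=A(x)\theta-b(x)$, and put
$$J(\theta)=\mathbb E_\theta A(X),\qquad V(\theta)=\mathbb E_\theta\,g(X,\theta)g(X,\theta)^\top,\qquad\mathsf d(\theta)=\operatorname{tr}\big(J(\theta)^{-1}V(\theta)\big).$$
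For $\theta\ne\theta'$, let $\kappa(\theta,\theta')$ be the unique positive solution of
$$\mathbb E_\theta\exp\Big\{\frac{\ell(X,\theta)-\ell(X,\theta')}\kappa\Big\}=1.$$
Let $\kappa(\theta,\theta)$ be the largest eigenvalue of $J(\theta)^{-1}V(\theta)$. Lemma C.1 shows that these quantities are well defined.

**Theorem 3.3.** *Grant Assumption 3.2 and let $\mathcal S=\{s_\theta:\theta\in\Theta\}$. For every fixed $m\ge0$,*
$$\lim_{T\to\infty}\frac{\mathcal R^*_{T,m}(\mathcal S)}{\log T}=\Gamma_m,\qquad\Gamma_m=\max_{\theta^0,\dots,\theta^m\in\Theta}\Big\{\frac12\sum_{j=0}^m\mathsf d(\theta^j)+\sum_{j=1}^m\kappa(\theta^{j-1},\theta^j)\Big\}.$$

For the logarithmic loss, the same definitions give $\mathsf d\equiv d$ and $\kappa\equiv1$, and $\Gamma_m$ becomes the constant $(m+1)d/2+m$ of Merhav (1993). Under the Hyvärinen loss, the price of a change depends on both of its endpoints. The number $1/\kappa(\theta,\theta')$ is the largest multiplier allowed by the false alarm analysis of the score-based CUSUM (Wu et al., 2023, Lemma 2). There it is a tuning constant of one procedure, whereas here it governs all forecasters. The trace $\mathsf d$ is the penalty in the information criterion of Matsuda et al. (2021).

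The proof starts from an exactly minimax strategy, which plays the role of Shtarkov's distribution. We use the following classical facts (Donsker and Varadhan, 1975; Reed and Simon, 1978, Chapter XIII; the regularity comes from Schauder estimates). For a Hölder continuous $W$ on $\mathbb T^n$, the smallest eigenvalue of $-2\Delta+W$ is
$$\lambda(W)=\min_{\|\varphi\|_2=1}\int\big(2\|\nabla\varphi\|^2+W\varphi^2\big).$$
It is simple and has a positive $C^2$ eigenfunction $\varphi_W$ with $\|\varphi_W\|_2=1$, which depends continuously on $W$.

**Proposition 3.4.** *Let the functions $H(\cdot,s)$, $s\in\mathcal S$, be bounded in a Hölder norm. Let $W_T(x_1,\dots,x_T)$ be the loss of the best compound expert, and define recursively*
$$W_{t-1}(x_1,\dots,x_{t-1})=\lambda\big(W_t(x_1,\dots,x_{t-1},\cdot)\big),\qquad p_t=\varphi^2_{W_t(x_1,\dots,x_{t-1},\cdot)}.$$
*Then the forecaster $\nabla\log p_t$ has regret exactly $\mathcal R^*_{T,m}(\mathcal S)=-W_0$ on every sequence.*

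Hence the minimax values above are unchanged if forecasts must be scores of genuine densities. This strategy is not computationally efficient, and we do not claim that Algorithm 2.3 attains the constant $\Gamma_m$.

## Appendix A. Proofs of the Results from Section 2

### A.1 Proof of Proposition 2.1

Draw the $x_t$ independently and uniformly from $\{0,\pi\}$ in the first example and from $\{-1,1\}$ in the second. Then $\ell_t(\theta)=\xi_t\theta$ with independent random signs $\xi_t$. A proper forecaster has expected loss zero, while the better expert has loss $-|S|$ with $S=\sum_t\xi_t$. By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt{T/3}$. ∎

### A.2 Proof of Theorem 2.2

All fields are evaluated at $x$. Let $\bar\theta=\mathbb E_w\theta$, $\bar s=s_{\bar\theta}$, $u=s_{\theta-\bar\theta}$ and $\widetilde u=\widetilde s_{\theta-\bar\theta}$. Put
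$$a_j=\sigma^{2j}\mathbb E_w\|\mathcal D^j\widetilde u\|^2,\qquad S=\sum_{j=0}^{k-1}a_j,\qquad e_0=\mathbb E_w\|u\|^2,\qquad e_1=\sigma^2\mathbb E_w|\mathcal Du|^2.$$
Since $Q_x(\bar\theta)+\mathbb E_wQ_x(\theta-\bar\theta)=\mathbb E_wQ_x(\theta)\le B^2$, we have $\|\bar s\|\le B$ and $S\le B^2$.

**Step 1: loss of the corrected forecast.** Write $s[w]=\bar s+v/(4k)$, where
$$v=-\sum_{j=1}^{k-1}c_j\sigma^{2j}\,\mathbb E_w\big[\mathcal D^{j-1}\widetilde u\ \mathcal D^j\widetilde u\big],\qquad c_j=j(k-j).$$
For both parities of $j$, the product rule gives
$$\operatorname{div}\big(\mathcal D^{j-1}\widetilde u\ \mathcal D^j\widetilde u\big)=\|\mathcal D^j\widetilde u\|^2+\langle\mathcal D^{j-1}\widetilde u,\mathcal D^{j+1}\widetilde u\rangle.$$
Since $c_0=c_k=0$ and $c_j-(c_{j-1}+c_{j+1})/2=1$, it follows that
$$\operatorname{div}v\le-\sum_{j=1}^{k-1}c_j\Big(a_j-\frac{a_{j-1}+a_{j+1}}2\Big)=-(S-a_0)+\frac{k-1}2(a_0+a_k).$$
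Moreover, $\|v\|\le\sigma\sum_jc_j\sqrt{a_{j-1}a_j}\le\sigma k^2S/4\le S/(4B)$. Hence $\bar s^\top v+\|v\|^2/(8k)\le3S/8$. Using $S\ge a_0+a_1$, we obtain
$$H(x,s[w])-H(x,\bar s)=\frac1{4k}\Big(\operatorname{div}v+\bar s^\top v+\frac{\|v\|^2}{8k}\Big)\le\frac{a_0}8-\frac{a_1}{8k}+\frac{4ka_k-S}{32k}.$$
We have $a_0\le2e_0+2\mathbb E_w\|u-\widetilde u\|^2$ and $a_1\ge e_1/2-\sigma^2\mathbb E_w|\mathcal D(u-\widetilde u)|^2$. Also $\mathbb E_w\mathcal E_x(\theta-\bar\theta)\le\mathbb E_w\mathcal E_x(\theta)$. Therefore
$$H(x,s[w])-H(x,\bar s)\le\frac{e_0}4-\frac{e_1}{16k}+\frac14\mathbb E_w\mathcal E_x(\theta).\tag{5}$$
If $\widetilde u=u$ and (4) holds, then $4ka_k\le S$, so (5) holds without its last term.

**Step 2: the mix loss.** We have
$$Y:=H(x,s_\theta)-H(x,\bar s)=\xi+\tfrac12\|u\|^2,\qquad\xi=\mathcal Du+\bar s^\top u.$$
Here $\mathbb E_w\xi=0$. Since $\sigma B\le1$, we also have $\sigma^2\xi^2\le2\sigma^2|\mathcal Du|^2+2\|u\|^2$.

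Let $\mathbb E'$ be the expectation under one component of $w$. Then $\mathbb E'Q_x(\theta-\bar\theta)\le4B^2$. This gives $\mathbb E'\|u\|^2\le4/\sigma^2$ and $\eta^2\mathbb E'\xi^2\le8\eta^2/\sigma^4\le1/16$. As $\xi$ is Gaussian under $\mathbb E'$, we get $\mathbb E'e^{2\eta|\xi|}\le2e^{1/2+1/8}\le4$.

Now use $e^{-y}\le1-y+\frac12y^2e^{\max(-y,0)}$, the bound $-Y\le|\xi|$, and the Cauchy–Schwarz inequality. They yield
$$\mathbb E'e^{-\eta Y}\le1-\eta\mathbb E'Y+\eta^2\sqrt{\mathbb E'Y^4}.$$
A Gaussian variable $\zeta$, centred or not, satisfies $\mathbb E\zeta^{2q}\le(2q-1)!!\,(\mathbb E\zeta^2)^q$. Together with Minkowski's inequality, this gives
$$\sqrt{\mathbb E'Y^4}\le2\sqrt3\,\mathbb E'\xi^2+\frac{\sqrt{105}}2\big(\mathbb E'\|u\|^2\big)^2\le\frac1{\sigma^2}\,\mathbb E'\big(32\|u\|^2+8\sigma^2|\mathcal Du|^2\big).$$
Averaging over the components and using $\log y\le y-1$, we find
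$$\frac1\eta\log\mathbb E_we^{-\eta Y}\le-\frac{e_0}2+\frac{32e_0+8e_1}{128k}\le-\frac{e_0}4+\frac{e_1}{16k}.$$
Adding this inequality to (5) finishes the proof. ∎

### A.3 Proof of Theorem 2.5

Every component of $w_t$ has its mean in $\Theta$ and covariance at most $\Sigma$. Theorem 2.2 therefore gives $H(x_t,\widehat s_t)\le-\eta^{-1}\log Z_t+\varepsilon^2/4$, without the last term under (4). Let $i$ be the first round of $I$. Since $\pi_{i,i}\ge\alpha$ and $\pi_{i,t}Z_{i,t}\le Z_t$, the weight update implies
$$\prod_{t\in I}Z_t\ge\alpha(1-\alpha)^{|I|-1}\prod_{t\in I}Z_{i,t}.$$

Let $P_t=\mathcal N(\mu_{i,t},\Sigma_{i,t})$ and $P_t'=P_te^{-\eta\ell_t}/Z_{i,t}$. The Gaussian $P_{t+1}$ is obtained from $P'_t$ by projecting the mean. Take $\nu=\mathcal N(\theta,\Omega^{-1})$ with $\Omega=\Sigma^{-1}+\eta\sum_{t\in I}A_t$. The projection does not increase the distance to $\theta$, so $\mathrm{KL}(\nu\|P_{t+1})\le\mathrm{KL}(\nu\|P'_t)$. Hence
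$$-\log Z_{i,t}\le\eta\mathbb E_\nu\ell_t+\mathrm{KL}(\nu\|P_t)-\mathrm{KL}(\nu\|P_{t+1}).$$
The sum over $t\in I$ is at most
$$\eta\sum_{t\in I}\mathbb E_\nu\ell_t+\mathrm{KL}\big(\nu\|\mathcal N(0,\Sigma)\big)=\eta\sum_{t\in I}\ell_t(\theta)+\frac12\|\theta\|^2_{\Sigma^{-1}}+\frac12\log\det(\Sigma\Omega).$$
Combining these bounds proves the theorem. ∎

### A.4 Proof of Corollary 2.6

Let $R$ be the radius of $\Theta$. Take $\widetilde s_\theta=s_\theta$, $\Sigma=R^2I_d/d$, $\sigma=1/(3k^2B_0)$ and $\alpha=1/T$. Then $\mathcal D^ks_\theta=0$ and $Q_{x_t}(\theta)\le4B_0^2\|\theta\|^2/R^2$. So Assumption 2.4 holds with $B=3B_0$ and $\varepsilon=0$.

Since $\|A_t\|\le B_0^2/R^2$, the bracket in Theorem 2.5 is at most $1+\log T+d/2+(d/2)\log(1+T)$. Also $1/\eta=1152k^5B_0^2$. It remains to sum over the segments of the compound expert. ∎

## Appendix B. Proofs of the Results from Section 3

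### B.1 Proof of Theorem 3.1

**Step 1: proxies.** Let $\chi:\mathbb R^n\to[0,1]$ be a smooth radial function that equals one for $\|\omega\|\le1/2$ and vanishes for $\|\omega\|\ge1$. For $N\ge1$, let $K_N$ be the Fourier multiplier $\chi(\omega/N)$. It is the convolution with a rescaled Schwartz kernel of unit mass whose other moments vanish. Put $k=\lceil\beta\rceil$. For $\|s\|_{C^\beta}\le1$, Taylor's formula gives the standard bounds
$$\|K_Ns\|_{C^\beta}+\max_{j\le k}N^{-j}\|\mathcal D^jK_Ns\|_\infty\lesssim1,$$
$$\|s-K_Ns\|_\infty+N^{-1}\|\mathcal D(s-K_Ns)\|_\infty+N^{-k}\|\mathcal D^kK_Ns\|_\infty\lesssim N^{-\beta}.\tag{6}$$
We use $\widetilde s_\theta=K_Ns_\theta$ and $\sigma=c/N$ with $c\le1$. Then
$$Q_x(\theta)\lesssim1\quad\text{and}\quad\mathcal E_x(\theta)\lesssim N^{-2\beta}\qquad\text{whenever }\|s_\theta\|_{C^\beta}\lesssim1.\tag{7}$$
Below, $B$ is a constant independent of $c$. We can therefore fix $c\le1/(k^2B)$, and then $1/\eta\asymp N^2$.

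**Step 2: upper bound in (b).** Put $s_\theta=\sum_i\theta_is_i$, where the $s_i$ are the elements of $\mathcal S$. Let $w_t$ be the exponential weights on the coordinate vectors, with a uniform prior. The mix losses telescope, so Theorem 2.2 and (7) bound the regret by $C(N^2\log M+TN^{-2\beta})$. Take $N=(T/\log M)^{1/(2\beta+2)}$.

**Step 3: upper bound in (a).** Let $L=T/(m+1)$, $N=L^{1/(2\beta+n+2)}$ and $N'=T^{1/(\beta-1)}$. Let $\theta$ list the coefficients in the basis
$$\frac\omega{\|\omega\|}\cos(\omega^\top x),\qquad\frac\omega{\|\omega\|}\sin(\omega^\top x),\qquad\omega\in\mathbb Z^n,\quad0<\|\omega\|\le N',$$
with one frequency taken from each pair $\pm\omega$. Put $\Theta=\{\theta:\|s_\theta\|_{C^\beta}\le C\}$. By Step 1, every $s\in\mathcal S^\beta$ can be replaced by $K_{N'}s=s_\theta$ with $\theta\in\Theta$, at a cost of $\mathcal O(1/T)$ per round.

Let $\gamma=\min(1/2,\beta-1-n/2)$ and $y_\omega=\|\omega\|/N$. Take $\alpha=1/(2L)$ and a diagonal $\Sigma$ with entries
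$$v_\omega=N^{-2\beta-n}\,y_\omega^{-2\beta}\max(y_\omega,y_\omega^{-1})^{\gamma}.$$
A basis vector of frequency $\omega$ has $Q_x\lesssim1+y_\omega^2$ and $\mathcal E_x\lesssim\min(y_\omega^{2k},y_\omega^2)$. Since $\gamma<n$, $k\ge\beta$ and $2\beta-\gamma>n+2$,
$$\sum_\omega v_\omega(1+y_\omega^2)\lesssim1,\qquad\sum_\omega v_\omega\min(y_\omega^{2k},y_\omega^2)\lesssim N^{-2\beta}.$$
Together with (7), this verifies Assumption 2.4 with $B\lesssim1$ and $\varepsilon^2\lesssim N^{-2\beta}$.

For $\theta\in\Theta$, Parseval's identity and (6) give $\sum_{\|\omega\|\ge2^j}\theta_\omega^2\lesssim2^{-2j\beta}$. Summing over dyadic shells, we get
$$\|\theta\|^2_{\Sigma^{-1}}\lesssim N^n\sum_{j\ge0}\min(2^j/N,\,N/2^j)^\gamma\lesssim N^n.$$
The diagonal entries of $A_t$ are at most one. For $|I|\le2L$, Hadamard's inequality therefore bounds the log-determinant by
$$2\sum_\omega\log\big(1+y_\omega^{-2\beta}\max(y_\omega,y_\omega^{-1})^\gamma\big)\lesssim N^n.$$
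The term involving $\alpha$ is $\mathcal O(\log(2L))=\mathcal O(N^n)$. By Theorem 2.5, the regret on such an interval is $\mathcal O(N^{n+2})$. The segments of a compound expert split into at most $2(m+1)$ such intervals, and $(m+1)N^{n+2}=TN^{-2\beta}$.

**Step 4: lower bounds.** We use Assouad's construction. Let $N\ge1$ and $1\le q\le N^n$ be integers. Divide the torus into $N^n$ equal cubes, and form $q$ disjoint groups of $\lfloor N^n/q\rfloor$ cubes. Let $\psi\ne0$ be a smooth odd function supported in $(-\pi,\pi)^n$. For $\xi\in\{\pm1\}^q$, put
$$U_\xi(x)=c\,\xi_iN^{-\beta-1}\psi(N(x-z))$$
on each cube of group $i$, where $z$ is its centre, and put $U_\xi=0$ elsewhere. For a small constant $c$, all $\nabla U_\xi$ lie in $\mathcal S^\beta$. The densities $p_\xi\propto e^{U_\xi}$ are bounded above and below. They share a normalizing constant because $\psi$ is odd.

Changing one sign changes the score on its group by a squared $L^2$ distance of order $N^{-2\beta}/q$. The $\chi^2$-divergence between the two densities is at most $Cc^2N^{-2\beta-2}/q$. Hence samples of size at most $qN^{2\beta+2}$ from them are within total variation distance $1/2$ when $c$ is small. Summing the two-point bounds over the groups, we find that every estimator based on such a sample has $\mathbb E\,\mathsf F(p_\xi,\widehat s)\gtrsim N^{-2\beta}$ for uniformly random $\xi$. By (2), this is its expected regret on the next round against $\nabla U_\xi$.

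For (b), take $q=\max(1,\lfloor\log M\rfloor)$ and $N=\lceil(T/q)^{1/(2\beta+2)}\rceil$. Then $2^q\le M$, and the condition on $M$ ensures $q\le N^n$. For (a), take $N=\lceil L^{1/(2\beta+n+2)}\rceil$ and $q=N^n$, and draw $\xi$ independently on each of $m+1$ blocks of length $\lfloor L\rfloor$. The remaining rounds keep the last $\xi$ and have non-negative expected regret. In both cases the total is at least of order $TN^{-2\beta}$. ∎

### B.2 Proof of Proposition 3.4

Since $|\lambda(W)-\lambda(W')|\le\|W-W'\|_\infty$, all $W_t$ are Hölder continuous. A direct computation gives
$$H(x,\nabla\log\varphi_W^2)=2\Delta\varphi_W(x)/\varphi_W(x)=W(x)-\lambda(W).$$
Thus the loss on round $t$ is $W_t-W_{t-1}$, and the regret is $-W_0$ on every sequence. Given any other forecast $\widehat s_t$, identity (2) provides a point $x_t$ with $H(x_t,\widehat s_t)\ge H(x_t,\nabla\log p_t)$. Choosing such a point on every round forces regret at least $-W_0$. ∎

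### B.3 Proof of Theorem 3.3: Upper Bound

We draw the data from the minimax densities and show that they stay close to the best compound expert on all but polylogarithmically many rounds. Times at which these densities visibly move are then cheap to enumerate. The expert gains order $\log T$ from the choice of a switching time only by switching before the densities move, and that gain is governed by $\kappa$.

Constants may depend on $\Psi$, $\Theta$ and $m$, and $T$ is large. We fix $\epsilon>0$ and put $\delta=1/\log T$ and $L=\lceil\log^4T\rceil$.

**Step 1: reduction to a maximal inequality.** Let $X_t$ have the conditional density $p_t$ from Proposition 3.4. Let $\vartheta_t$ be the unique minimizer of $\mathsf F_t(\theta)=\mathsf F(p_t,s_\theta)$ over $\Theta$, and put
$$f_t=\mathsf F_t(\vartheta_t),\qquad\rho_t(\theta)=\sqrt{f_t}+\|\theta-\vartheta_t\|,\qquad G_t(\theta)=\ell_t(\vartheta_t)-\ell_t(\theta)-f_t.$$
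The quantities $\vartheta_t$, $f_t$ and $\rho_t$ are predictable. The regret of the minimax forecaster is constant, so it equals its expectation. By (2),
$$\mathcal R^*_{T,m}=\mathbb E\,\mathcal G,\qquad\mathcal G=\max_{\theta_1,\dots,\theta_T}\sum_tG_t(\theta_t),$$
where the maximum is over compound experts.

There are at most $T^C$ compound experts with values in a $1/T$-net of $\Theta$, and $G_t$ and $\mathsf F_t$ are $C$-Lipschitz. Lemma C.2(ii) and the union bound show that, with probability at least $1-1/T$, every compound expert satisfies
$$\sum_t\big(G_t(\theta_t)+\mathsf F_t(\theta_t)/2\big)\le C\log T.$$
Thus $\mathcal G\le C\log T$ on this event, and $\mathcal G\le CT$ always. It therefore suffices to prove that
$$\mathcal G\le(\Gamma_m+m\epsilon+o(1))\log T\tag{8}$$
with probability tending to one. We work on the above event and may assume $\mathcal G\ge0$. The maximizing expert then satisfies
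$$\sum_t\mathsf F_t(\theta_t)\le C\log T.\tag{9}$$

**Step 2: local learners.** Let $\mathcal C\subset\Theta$ be a $\delta$-net with $\mathcal O(\delta^{-d})$ points. A *selector* is the set of all rounds, or one of the sets
$$P(c,r)=\{t:\rho_t(c)\le r\},\qquad c\in\mathcal C,\quad r\in\{3\delta,6\delta,\dots,3(m+2)\delta\},$$
or the complement of one of these sets. Membership in a selector is predictable.

The entries of $A$ and of $g(\cdot,\theta)g(\cdot,\theta)^\top$, $\theta\in\Theta$, form a bounded subset of a finite-dimensional space. Apply the Azuma–Hoeffding inequality to a basis of this space, with a union bound over selectors, first rounds and numbers of selected rounds. With probability at least $1-1/T$,
$$\Big|\sum_{t\in I\cap S}\big(\phi(X_t)-\mathbb E_{p_t}\phi\big)\Big|\le C\sqrt{|I\cap S|\log T}\tag{10}$$
for all these entries $\phi$, all intervals $I$ and all selectors $S$.

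The *local learner* with centre $c$ processes the rounds of $I\cap S$, renumbered $1,\dots,N$. It starts at $\check\theta_1=c$. With $g_i=\nabla\ell_i(\check\theta_i)$ and $M_i=\delta^{-2}I_d+\sum_{l\le i}A_l$, its next point is the $\|\cdot\|_{M_i}$-projection of $\check\theta_i-M_i^{-1}g_i$ onto $\{\theta\in\Theta:\|\theta-c\|\le\delta\}$. For $\theta$ in this set,
$$\ell_i(\check\theta_i)-\ell_i(\theta)=g_i^\top(\check\theta_i-\theta)-\tfrac12\|\check\theta_i-\theta\|^2_{A_i}\le\tfrac12\Big(\|\check\theta_i-\theta\|^2_{M_{i-1}}-\|\check\theta_{i+1}-\theta\|^2_{M_i}+\|g_i\|^2_{M_i^{-1}}\Big).$$
Hence its regret is at most $\frac12+\frac12\sum_i\|g_i\|^2_{M_i^{-1}}$. The terms with $i<\delta^{-2}$ contribute at most $C$.

Suppose that $\sum_{t\in I}\mathsf F_t(\theta)\le C\log T$, and let $i\ge\delta^{-2}$. By Lemma C.2(i) and the Cauchy–Schwarz inequality, the average of $\|p_t-p_\theta\|_1$ over the first $i$ rounds is $\mathcal O(\sqrt\delta)$. Together with (10) and $\|\check\theta_l-\theta\|\le2\delta$, this gives
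$$M_i\succeq(1-C\sqrt\delta)\,iJ(\theta),\qquad\sum_{l\le i}\|g_l\|^2_{J(\theta)^{-1}}\le\big(\mathsf d(\theta)+C\sqrt\delta\big)\,i.$$
Summation by parts now yields, for $N\ge1$,
$$\sum_{i=1}^N\big(\ell_i(\check\theta_i)-\ell_i(\theta)\big)\le\Big(\frac{\mathsf d(\theta)}2+C\sqrt\delta\Big)\log N+C.\tag{11}$$

**Step 3: plans and their gains.** A *plan* consists of a selector $S$, a starting time $a$, centres $c_1,\dots,c_l\in\mathcal C$ with $l\le m+1$, and $l-1$ lengths not exceeding $L$. The lengths cut $[a,T]$ into consecutive stretches, the last of which runs until $T$. On the rounds of $S$ in stretch $j$, the plan runs a fresh local learner with centre $c_j$. Its *gain* up to time $e$ is $\sum_{t\in S\cap[a,e]}G_t(\check\theta_t)$. There are at most $(\log T)^C$ plans for each starting time.

A *flip* of a selector is a time $t\ge2$ such that exactly one of $t-1,t$ belongs to it. The *special times* are $1$ and the random times "$i$-th flip of $S$, plus $j$", where $S$ is a selector, $1\le i\le L$ and $0\le j\le L$. There are at most $(\log T)^C$ of them, and each is predictable. We apply Lemma C.2(ii), Ville's maximal inequality for non-negative supermartingales, and the union bound. With probability at least $1-\delta$,
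$$\text{all gains of all plans started at special times are at most }C\log\log T.\tag{12}$$

Let $\kappa^+(c,c')$ be the supremum of $\kappa(\theta,\theta')$ over $\theta,\theta'\in\Theta$ within distance $3(m+2)\delta$ of $c,c'$ respectively. On a round in $P(c,r)$ we have $f_t\le r^2$ and $\|\vartheta_t-c\|\le r$. So, for a plan with this selector, Lemma C.2(iii) applies with $K=\epsilon+\max_j\kappa^+(c,c_j)$. We take a union bound that also runs over all $T$ starting times. With probability at least $1-\delta$, all gains of all such plans are at most
$$\big(\epsilon+\max_j\kappa^+(c,c_j)\big)(\log T+C\log\log T).\tag{13}$$

**Step 4: decomposition of the best expert.** Assume (9), (10), (12) and (13). Let the maximizing expert take the value $\theta^j$ on its segment $I_j$, and choose $c^j\in\mathcal C$ within distance $\delta$ of $\theta^j$. Call a round *bad* if $\rho_t(\theta_t)>\delta$, and *good* otherwise. By (9) and Lemma C.2(i), there are at most $C\log^3T$ bad rounds. Call a segment *long* if it has more than $L$ rounds. Cut the time axis after every long segment to obtain *blocks*. Only the last segment of a block can be long.

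On the first block, use the plan that selects all rounds, starts at $1$, and follows the segments with centres $c^j$. We have
$$G_t(\theta_t)=G_t(\check\theta_t)+\ell_t(\check\theta_t)-\ell_t(\theta_t).$$
By (11) and (12), the block contributes at most $(\mathsf d(\theta^{\rm last})/2+o(1))\log T$ to $\mathcal G$, where $\theta^{\rm last}$ is the value on its last segment.

Consider any other block. It is preceded by a long segment $I_i$. Among the $m+2$ admissible radii, choose $r$ such that $|\|\theta^j-c^i\|-r|>\delta$ for all $j$. This is possible because each $j$ excludes at most one radius. Put $P=P(c^i,r)$. The inequality
$$\big|\rho_t(c^i)-\|\theta^j-c^i\|\big|\le\rho_t(\theta^j)$$
shows that the good rounds of any segment lie either all in $P$ or all outside it. The good rounds of $I_i$ lie in $P$. Consequently $P$ has at most $m+C\log^3T\le L$ flips.

Let $a'$ be the first round of the block outside $P$, if there is one. One of the $L$ rounds before $a'$ lies in $P$. Indeed, either $a'-1$ belongs to the block, or these $L$ rounds belong to $I_i$ and include a good round. Hence $a'$ is a special time.

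We cover the block by two plans, both following its segments with centres $c^j$. The first has selector $P$ and starts with the block, so (13) bounds its gain. The second has the complementary selector and starts at $a'$, so (12) bounds its gain. Among the sets $I_j\cap P$ and $I_j\setminus P$ in the block, at most one has more than $L$ elements, and it belongs to the last segment. By (11), the block contributes at most
$$\Big(\frac{\mathsf d(\theta^{\rm last})}2+\kappa^+(c^i,c^{j^*})+\epsilon+o(1)\Big)\log T$$
for some segment $j^*$ of the block.

Finally, keep only the segments $j^*$ and the last segments of the blocks. In the resulting subsequence of at most $m+1$ segments, each $i$ is immediately followed by its $j^*$. Both $\mathsf d$ and $\kappa$ are non-negative. So the coefficients $\mathsf d/2$ and $\kappa^+$ above sum to at most the maximum defining $\Gamma_m$, with $\kappa$ replaced by its supremum over $C\delta$-neighbourhoods. By compactness and upper semicontinuity (Lemma C.1), this maximum tends to $\Gamma_m$. This proves (8), and it remains to let $\epsilon\to0$. ∎

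### B.4 Proof of Theorem 3.3: Lower Bound

**Step 1: choice of the parameters.** It suffices to treat interior points $\theta^0,\dots,\theta^m$ with distinct neighbours. To see this, first shrink a maximizing sequence slightly towards an interior point. This preserves equalities between neighbours. Then replace each run of equal points $\theta$ by $\theta,\theta+hz,\theta+2hz,\dots$, where the unit vector $z$ maximizes $z^\top V(\theta)z/z^\top J(\theta)z$ and $h$ is small. By Lemma C.1, both operations change the objective arbitrarily little.

We draw $X_t$ from $p_{\vartheta_t}$ for a predictable sequence $\vartheta_t$. By (2), the expected loss of any forecaster is at least $\mathbb E\sum_t\ell_t(\vartheta_t)$. The process has $m+1$ learning phases, separated by waiting phases. Each phase has at most $N=\lfloor T/(2m+2)\rfloor$ rounds. As before, $\delta=1/\log T$.

**Step 2: learning phases.** Here the source follows its own estimate, as in the lower bound for quadratic losses of Abernethy et al. (2009). Number the rounds of phase $j$ by $i=1,\dots,N$, and write $J,V,\mathsf d$ for the values at $\theta^j$. Put $\gamma_i=1/(i+\delta^{-3})$, $g_i=g(X_i,\vartheta_i)$, and
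$$\vartheta_1=\theta^j,\qquad\vartheta_{i+1}=\vartheta_i-\gamma_iJ^{-1}g_i\,\mathbf 1\{\|\vartheta_i-\theta^j\|\le\delta\}.$$
This is a martingale, because $\mathbb E_\theta g(X,\theta)=0$. It stays within $2\delta$ of $\theta^j$, and hence in $\Theta$. By Chebyshev's inequality, it leaves the $\delta$-ball with probability at most $C\delta^{-2}\sum_i\gamma_i^2\le C\delta$.

The compound expert uses the terminal value $\theta_*^j=\vartheta_{N+1}$. The martingale property gives
$$\mathbb E\,g_i^\top(\vartheta_i-\theta_*^j)=\mathbb E\,g_i^\top(\vartheta_i-\vartheta_{i+1})=\gamma_i(\mathsf d+\mathcal O(\delta)).$$
Given the first $i$ observations of the phase, $\theta_*^j-\vartheta_{i+1}$ is centred. Its covariance is at most $(1+C\delta)\gamma_iJ^{-1}VJ^{-1}$, since $\sum_{l>i}\gamma_l^2\le\gamma_i$. As $\mathbb EA_i=J+\mathcal O(\delta)$, we obtain
$$\mathbb E\|\vartheta_i-\theta_*^j\|^2_{A_i}\le C\gamma_i^2+\gamma_i(\mathsf d+\mathcal O(\delta)).$$
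The losses are quadratic and $\sum_i\gamma_i=(1+o(1))\log T$. Therefore
$$\mathbb E\sum_{i=1}^N\big(\ell_i(\vartheta_i)-\ell_i(\theta_*^j)\big)\ge\Big(\frac{\mathsf d(\theta^j)}2-o(1)\Big)\log T.$$

**Step 3: waiting phases.** Here the source waits for a run of misleading observations, in the manner of Erdős and Rényi (1970). For $j<m$, put $D=\ell(\cdot,\theta^j)-\ell(\cdot,\theta^{j+1})$ and $\kappa=\kappa(\theta^j,\theta^{j+1})$. Then $p^*=p_{\theta^j}e^{D/\kappa}$ is a density. The mean $\mu=\mathbb E_{p^*}D$ is positive, by strict convexity of the moment generating function.

Fix $\epsilon\in(0,1)$ and let $w=\lceil(1-\epsilon)\kappa\log T/\mu\rceil$. Call a window of $w$ observations *successful* if the sum of $D$ over it is within $w^{2/3}$ of $w\mu$. Under $p^*$ this has probability tending to one. Under $p_{\theta_*^j}$, a change of measure shows that it has probability at least
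$$\tfrac12\exp\big\{-(w\mu+w^{2/3})/\kappa-C\delta w\big\}=T^{-1+\epsilon-o(1)}.$$

The source draws independent windows from $p_{\theta_*^j}$ until one is successful or $\lfloor N/w\rfloor$ have been drawn. It then starts learning phase $j+1$. A success occurs with probability tending to one. In that case the expert switches from $\theta_*^j$ to $\theta_*^{j+1}$ at the beginning of the successful window. It thereby gains at least
$$w\mu-w^{2/3}-C\delta w=(1-\epsilon-o(1))\,\kappa\log T$$
over $\vartheta_t$. Otherwise it switches at the end of the phase and gains zero.

After the last learning phase, the source and the expert both use $\theta_*^m$. Adding up the phases and letting $\epsilon\to0$ proves the lower bound. ∎

## Appendix C. Auxiliary Results

Assumption 3.2 is in force throughout this section.

**Lemma C.1.** *The matrices $J(\theta)$ and $V(\theta)$ are continuous and positive definite. The function $\kappa$ is well defined, bounded and upper semicontinuous. It is continuous off the diagonal, and its restriction to the diagonal is continuous. If $\theta_h\to\theta$ as $h\downarrow0$ and $z$ is a unit vector with $\theta_h,\theta_h+hz\in\Theta$, then*
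$$\kappa(\theta_h,\theta_h+hz)\to\frac{z^\top V(\theta)z}{z^\top J(\theta)z}.$$

*Proof.* For $z\ne0$, the function $\psi=z^\top\Psi$ is not constant, so $z^\top Jz=\mathbb E_\theta\|\nabla\psi\|^2>0$. Moreover, $z^\top g=\operatorname{div}(p_\theta\nabla\psi)/p_\theta$. Hence $\mathbb E_\theta g=0$ and $\mathbb E_\theta[\psi\,z^\top g]=-z^\top Jz\ne0$, which gives $V\succ0$.

Consider the compact set $\mathcal K$ of triples $(\theta,h,z)$ with $h\ge0$, $\|z\|=1$ and $\theta,\theta+hz\in\Theta$. With $\zeta(x)=-z^\top g(x,\theta+hz/2)$, we have $\ell(x,\theta)-\ell(x,\theta+hz)=h\zeta(x)$. Let $\phi(y)=(e^y-1-y)/y^2$, with $\phi(0)=1/2$, and define
$$\Lambda(\eta)=-\tfrac12z^\top J(\theta)z+\eta\,\mathbb E_\theta\big[\zeta^2\phi(\eta h\zeta)\big].$$
This function is jointly continuous on $\mathcal K\times[0,\infty)$ and negative at $\eta=0$. For $h=0$ it equals $(\eta z^\top Vz-z^\top Jz)/2$. For $h>0$ it equals $(\mathbb E_\theta e^{\eta h\zeta}-1)/(\eta h^2)$. In the latter case $\zeta$ is positive on an open set, since its mean under $p_{\theta+hz}$ is positive by (2).

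In both cases $\Lambda$ increases strictly to infinity. It therefore has a unique root $\eta^*(\theta,h,z)>0$, which is continuous on $\mathcal K$. All claims follow from the identity
$$\kappa(\theta,\theta')=\max\{1/\eta^*(\theta,h,z):\ \theta+hz=\theta'\}.\qquad∎$$

**Lemma C.2.** *Let $p$ be a positive $C^2$ density. Let $\vartheta$ minimize $\mathsf F(\theta)=\mathsf F(p,s_\theta)$ over $\Theta$, and put $f=\mathsf F(\vartheta)$ and $G(\theta)=\ell(X,\vartheta)-\ell(X,\theta)-f$. The following statements hold for all $\theta\in\Theta$, with constants independent of $p$ and $\theta$.*

*(i) $\|p-p_\theta\|_1^2+(\sqrt f+\|\theta-\vartheta\|)^2\le C\,\mathsf F(\theta)$.*

*(ii) There is $\eta_0>0$ such that $\mathbb E_p\exp\{\eta_0(G(\theta)+\mathsf F(\theta)/2)\}\le1$.*

*(iii) For every $\epsilon>0$ there is $f_0>0$ such that $\mathbb E_pe^{G(\theta)/K}\le1$ whenever $f\le f_0$ and $K\ge\kappa(\vartheta,\theta)+\epsilon$.*

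*Proof.* (i) The densities $p_\theta$ are uniformly bounded above and below, so they satisfy a Poincaré inequality with a common constant. Hence
$$\tfrac14\|p-p_\theta\|_1^2\le1-\Big(\int\sqrt{pp_\theta}\Big)^2=\operatorname{Var}_\theta\sqrt{p/p_\theta}\le C\,\mathbb E_\theta\big\|\nabla\sqrt{p/p_\theta}\big\|^2=\frac C2\,\mathsf F(\theta).$$
The log-partition function is strongly convex on $\Theta$, so
$$\|\theta-\vartheta\|\lesssim\|\mathbb E_\theta\Psi-\mathbb E_\vartheta\Psi\|\lesssim\|p-p_\theta\|_1+\|p-p_\vartheta\|_1.$$
It remains to use $f\le\mathsf F(\theta)$.

(ii) By (2), $G(\theta)$ has mean $-\mathsf F(\theta)$. By (i), its range has length at most $C\|\theta-\vartheta\|\lesssim\sqrt{\mathsf F(\theta)}$. The claim follows from Hoeffding's lemma.

(iii) The case $\theta=\vartheta$ is trivial. Otherwise write $\theta=\vartheta+hz$ and use the notation of the previous proof at $(\vartheta,h,z)$, so that $G(\theta)\le h\zeta$. Since $\vartheta$ minimizes a quadratic function over the convex set $\Theta$,
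$$\mathbb E_p[h\zeta]\le-\tfrac12h^2z^\top(\mathbb E_pA)z.$$
Put $\eta=1/K\le1/\epsilon$. Then
$$\frac{\mathbb E_pe^{\eta h\zeta}-1}{\eta h^2}\le-\tfrac12z^\top(\mathbb E_pA)z+\eta\,\mathbb E_p\big[\zeta^2\phi(\eta h\zeta)\big]\le\Lambda(\eta)+C_\epsilon\|p-p_\vartheta\|_1.$$
By monotonicity, $\Lambda(\eta)\le\Lambda\big(1/(\epsilon+1/\eta^*)\big)$. The right-hand side is continuous and negative on the compact set $\mathcal K$, so it is at most $-c_\epsilon<0$. Finally, $\|p-p_\vartheta\|_1\le C\sqrt{f_0}$ by (i), and a small enough $f_0$ gives the claim. ∎
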